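# Global Behavior of a Gradient Procedure for Polynomials in Several Variables: Cayley's Theorem Extends and Barna's Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial in several variables whose zeros are sought by the undamped gradient procedure of Altman, Fridman and McCormick, which in one variable is Newton's method. This paper decides whether two classical global theorems on Newton's method carry over. Cayley's theorem does. For a complex polynomial of degree two, the procedure converges to a zero exactly when it starts outside an explicit, possibly empty, real affine subspace. The result holds for semiconformal quadratic systems, also in Hilbert space if there is a critical point or the quadratic part has closed range. For nonsingular central quadrics we bound the number of steps that precede quadratic convergence. Barna's theorem does not carry over. A product of six real linear factors in two variables can have an attracting cycle of any period $k\ge3$, although period two is impossible.

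## I. Introduction

There is an extensive theory (cf. [1, 5, 8, 9, 12, 15]) of Newton-like methods for equations whose solutions are not isolated. The procedure that concerns us is

$$x_{n+1}=x_n-\frac{\|G(x_n)\|^2}{\|G'^*(x_n)G(x_n)\|^2}\,G'^*(x_n)G(x_n).\tag{1}$$

It is due to Altman [1] and Fridman [5]. McCormick [9] proved its local convergence to a set of solutions under a nondegeneracy condition, and noted that it generalizes Newton's method. He then applied it to single polynomials in several variables, with starting points that were partly random, and every reported run succeeded. Local theory does not account for such behavior. In one variable, two classical theorems do.

The first is that of Schröder [13] and Cayley [3]. Newton's method for $z^2-1$ converges to a root from every complex starting point off the imaginary axis.

The second is that of Barna [2] (see also [4, 14]). If all roots of a real polynomial are real, Newton's method converges to a root from almost every real starting point.

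Our purpose is to find what becomes of these theorems under (1) in several variables. Section III shows that for

$$f(z)=\sigma_1z_1^2+\dots+\sigma_dz_d^2-1,\qquad\sigma_j>0,$$

the procedure converges to a zero if and only if the starting point is not in $i\mathbb R^d$. All other complex quadratics, and a class of quadratic systems, are settled as well. Section IV counts the steps. Section V shows that Barna's theorem fails even for products of real linear factors, which have only real roots on every real line where they do not vanish identically.

The closest earlier results known to us are the following. Levin and Ben-Israel [8] and Zeng [15] prove quadratic convergence of underdetermined Newton iterations from good starting points. Polyak and Tremba [12] obtain global convergence, but with damping and a derivative that is uniformly surjective on the whole space, which excludes the quadric above. Polyak [11] treats the undamped step globally for convex real functions. Hubbard and Papadopol [7] study the global dynamics of a different problem, two quadratic equations in two complex unknowns.

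The classical proof of Cayley's theorem conjugates the iteration to $w\mapsto w^2$. In several variables (1) is not holomorphic, and we use instead a quantity, (7) below, that never decreases along the iteration.

## II. Some Preliminaries

Throughout, $H$ is a real Hilbert space, and complex spaces are regarded as real ones. If $G(x_n)=0$ we put $x_{n+1}=x_n$. If the denominator in (1) vanishes at any other point, the procedure fails.

A map $G:H\to\mathbb R^m$ is *quadratic* if

$$\langle G(x),u\rangle=\langle A_ux,x\rangle+2\langle b_u,x\rangle-\langle c,u\rangle,\qquad u\in\mathbb R^m,$$

where the bounded self-adjoint operators $A_u$, not all zero, and the vectors $b_u$ depend linearly on $u$. We write $Q$ for the part of $G$ that is homogeneous of degree two.

**Definition.** $G$ is *semiconformal* if $G'(x)G'^*(x)$ is a multiple of the identity for each $x$.

For such $G$, the step in (1) is the shortest solution $h$ of $G(x)+G'(x)h=0$. Real functions ($m=1$) and holomorphic functions ($m=2$) are semiconformal. So are the maps $\sum\sigma_jp_jq_j-c$, with real $\sigma_j$, in quaternion or octonion variables ($m=4,8$). The algebraic facts below are familiar from the theory of quadratic harmonic morphisms (cf. [10]).

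In Sections II–IV, $G$ is quadratic and semiconformal. Since $G'^*(x)u=2(A_ux+b_u)$, the number

$$g(x)=\|A_ux+b_u\|$$

is the same for all unit vectors $u$. Expanding $g^2$ shows that $A_u^2$, $A_ub_u$ and $\|b_u\|$ are also independent of the unit vector $u$. Let $S=|A_u|$ be the common absolute value. It commutes with every $A_u$, and

$$\|Q(x)\|\le\langle Sx,x\rangle,\qquad A_uA_v=-A_vA_u\quad\text{for }u\perp v.\tag{2}$$

Given a unit vector $u$, split $x=\xi+\eta$ along the spectral subspaces of $A_u$ for $[0,\infty)$ and $(-\infty,0)$. Both subspaces are invariant under $S$, and $A_u\xi=S\xi$, $A_u\eta=-S\eta$. If $v\perp u$, then $A_v$ commutes with $S$, anticommutes with $A_u$, and has range orthogonal to $\ker S$. It therefore maps each subspace into the other, so that

$$\langle A_vx,x\rangle=2\langle A_v\eta,\xi\rangle\qquad(v\perp u).\tag{3}$$

In particular,

$$Q(x)=\langle Sx,x\rangle u\qquad\text{if }A_ux=Sx.\tag{4}$$

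**Lemma 1.** *Suppose that $G'$ vanishes somewhere or that $S$ has closed range, as it does in finite dimensions. After a translation and dilation of $H$ and a rescaling of $G$, none of which affects (1), we have $\|S\|=1$ and one of the following:*

i) *(central case) $b_u\equiv0$ and $\|c\|=1$;*

ii) *(conical case) $b_u\equiv0$ and $c=0$;*

iii) *(parabolic case) $c=0$, $b_u\in\ker S$, and $\|b_u\|=\beta\|u\|$ with $\beta>0$.*

*Proof.* If $G'$ vanishes at a point, take that point as origin, which gives $b_u\equiv0$. Otherwise $S$ has closed range, and we can solve $S^2x^*=-A_ub_u$, $\|u\|=1$. With $x^*$ as origin we have $A_ub_u=0$, so $b_u\in\ker S$. Here $\beta>0$ because $G'(0)\ne0$. Moving the origin to $b_c/(2\beta^2)$ then removes $c$. Scaling gives the norms. ∎

We use these normalizations from now on. At a point $x$ with $g=g(x)>0$ put

$$r=\|G(x)\|,\qquad t=\frac r{2g^2},$$

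and, if $r>0$, put $u=G(x)/r$. The next iterate is $x_+=x+h$, where

$$h=-t(A_ux+b_u),\qquad\|h\|^2=t^2g^2=\tfrac12tr,\qquad G(x_+)=Q(h).\tag{5}$$

The subscripts $+$ and $n$ indicate values at $x_+$ and $x_n$. The next lemma is the usual Kantorovich-type estimate.

**Lemma 2.** *If $t_k\le\frac14$, the iterates converge to a zero $x_\infty$ with $g(x_\infty)>0$, and*

$$\|x_n-x_\infty\|\le2g_k\,4^{-2^{n-k}},\qquad n\ge k.\tag{6}$$

*Proof.* By (2) and (5), $r_+\le t^2g^2$ and $|g_+-g|\le\|h\|=tg$. For $t\le\frac14$ this gives $t_+\le t^2/(2(1-t)^2)\le t^2$. Hence $\sum_{j\ge n}t_j\le\frac43t_n\le\frac13$ for $n\ge k$, and $\frac23g_k\le g_n\le\frac32g_k$. Summing $\|h_j\|=t_jg_j$ gives (6), and $r_n=2t_ng_n^2\to0$. ∎

By *quadratic convergence* we mean that Lemma 2 applies for some $k$.

## III. Global Convergence for Quadratic Equations

In the central and conical cases define

$$W(x)=\langle Sx,x\rangle+\|c\|-\|G(x)\|.\tag{7}$$

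By (2), $0\le W(x)\le\|x\|^2+\|c\|$. Also $W(x)=0$ when $Sx=0$, so the procedure cannot fail at a point where $W>0$.

**Lemma 3.** *In the central and conical cases, let $r>0$ and $g>0$. Split $x=\xi+\eta$ with respect to $u=G(x)/r$, and put $\gamma=\langle c,u\rangle$. Then*

$$W=2\langle S\eta,\eta\rangle+\|c\|+\gamma,\tag{8}$$

$$W_+\ge W+4t\|S\eta\|^2,\tag{9}$$

$$\|x_+\|^2=\|x\|^2-t\left(\tfrac32r+2\gamma\right),\tag{10}$$

$$\|c\|^2-\gamma^2\le4\|S\eta\|^2\|\xi\|^2.\tag{11}$$

*Proof.* We have

$$r=\langle G(x),u\rangle=\langle S\xi,\xi\rangle-\langle S\eta,\eta\rangle-\gamma,\tag{12}$$

which gives (8). Since $\|G(x_+)\|\le\langle Sh,h\rangle$, expanding $\langle Sx_+,x_+\rangle$ yields

$$W_+\ge W+r+2\langle Sx,h\rangle .$$

Here $r=2t(\|S\xi\|^2+\|S\eta\|^2)$ and $\langle Sx,h\rangle=-t(\|S\xi\|^2-\|S\eta\|^2)$, so (9) follows. Equation (10) follows from $\langle x,h\rangle=-t(r+\gamma)$ and (5).

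Finally, if $v$ is a unit vector orthogonal to $u$, then $\langle G(x),v\rangle=0$. By (3),

$$\langle c,v\rangle=2\langle A_v\eta,\xi\rangle\le2\|S\eta\|\|\xi\|.$$

Taking $v$ along $c-\gamma u$, when this vector is nonzero, gives (11). ∎

**Theorem 1.** *In the central case let $E=\ker(S+A_c)$. If $x_0\notin E$, the sequence (1) is well defined and converges quadratically to a zero of $G$. If $x_0\in E$, then every iterate that is defined lies in $E$ and satisfies $\|G(x_n)\|\ge1$.*

*Proof.* For $x\in E$, (4) gives $G(x)=-(1+\langle Sx,x\rangle)c$. Thus $x_+=x-tSx\in E$, which proves the second assertion.

If $W(x)=0$, then $r\ge1$, and (8) forces $u=-c$ and $\eta=0$, so $x\in E$. For $x_0\notin E$ we therefore have $W_0>0$. By (9) all iterates are defined and $W_n\ge W_0$. In view of Lemma 2, it suffices to derive a contradiction from the assumption that $t_n>\frac14$ for every $n$.

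Let $J$ be the set of indices with $\gamma_n<W_0/4$. By (10),

$$\|x_{n+1}\|^2\le\|x_n\|^2-\frac{W_0}8\quad(n\notin J),\qquad\|x_{n+1}\|^2\le\|x_n\|^2+2t_n\quad(n\in J).$$

Hence $J$ is infinite, and

$$Y_n=1+\|x_0\|^2+2\sum_{j\in J,\ j<n}t_j$$

satisfies $Y_n\to\infty$ and

$$W_n\le1+\|x_n\|^2\le Y_n.\tag{13}$$

At an index in $J$, we use (8), (11) and $1-|\gamma|\le\sqrt{1-\gamma^2}$ to obtain

$$\frac W2\le W-2\max(\gamma,0)=2\langle S\eta,\eta\rangle+1-|\gamma|\le2\|S\eta\|(\|\eta\|+\|\xi\|).$$

Thus $\|S\eta\|^2\ge W^2/(32Y)$. Put $e_n=2t_n/Y_n$ for $n\in J$ and $e_n=0$ otherwise. By (9),

$$Y_{n+1}=Y_n(1+e_n),\qquad W_{n+1}\ge W_n\left(1+\frac{W_ne_n}{16}\right).$$

Since $Y_n\to\infty$, the series $\sum e_n$ diverges, and so $W_n\to\infty$. Once $W_n\ge32$, each step multiplies $W_n/Y_n$ by at least

$$\frac{1+2e_n}{1+e_n}=1+\frac{e_n}{1+e_n}.$$

The series $\sum e_n/(1+e_n)$ also diverges. Hence $W_n/Y_n\to\infty$, contrary to (13). ∎

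The other two cases have no exceptional set.

**Theorem 2.** *In the conical and parabolic cases, the sequence (1) is well defined and converges in norm to a zero of $G$ for every $x_0$. The convergence is quadratic in the parabolic case, and in the conical case if $W(x_0)>0$.*

*Proof.* In the parabolic case $g\ge\beta$. Let $P$ be the orthogonal projection onto $\ker S$, and put $V(x)=\|x\|^2+\|Px\|^2$. Since $Ph=-tb_u$, (5) gives

$$V_+=V-2tr+\|h\|^2+\|Ph\|^2\le V-2\|h\|^2\le V-2\beta^2t^2.$$

So $t_n\to0$, and Lemma 2 applies.

In the conical case $\|x_n\|$ is nonincreasing by (10), so $W_n$ is bounded. Suppose that $W_0>0$. By (8), $W\le2\|S\eta\|\|x_0\|$, and then (9) gives $W_{n+1}\ge W_n+t_nW_0^2/\|x_0\|^2$. Again $t_n\to0$.

Suppose that $W_0=0$ and that no iterate is a zero. Then $A_ux_0=Sx_0$ by (8). By (4) the iterates stay in $\ker(A_u-S)$, where $r=\langle Sx,x\rangle$ and $x_+=x-tSx$. There $r>0$ implies $g>0$ and $t\ge\frac12$. By (10), $\sum t_jr_j<\infty$, so $r_n\to0$.

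Norm convergence follows by a device used in [6]. Given $k<n$, choose $l\in[k,n]$ with $r_l$ least. For $k\le j<n$,

$$|\langle h_j,x_l\rangle|=t_j|\langle Sx_j,x_l\rangle|\le t_j\sqrt{r_jr_l}\le t_jr_j.$$

For $i=k$ and $i=n$ it follows that

$$\|x_i-x_l\|^2=\|x_i\|^2-\|x_l\|^2-2\langle x_i-x_l,x_l\rangle\le\tfrac72\sum_{j\ge k}t_jr_j.$$

Thus $(x_n)$ is a Cauchy sequence. ∎

**Corollary 1** (Cayley's theorem in several variables). *Let $f$ be a polynomial of degree two on $\mathbb C^d$, so that (1) reads*

$$z_+=z-\frac{f(z)\,\overline{\nabla f(z)}}{\|\nabla f(z)\|^2}.$$

*If $f$ has no nonzero critical value, the iteration converges to a zero from every starting point. Otherwise, after a translation and a unitary change of variables, $f$ is a constant multiple of*

$$\sigma_1z_1^2+\dots+\sigma_lz_l^2-1,\qquad\sigma_j>0,\quad1\le l\le d.$$

*The iteration then converges to a zero if and only if $\operatorname{Re}z_j\ne0$ at the start for some $j\le l$, and the convergence is quadratic.*

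*Proof.* A nonzero critical value exists exactly in the central case. The normal form is Takagi's factorization of a complex symmetric matrix. In these coordinates $c=1$, $(A_cz)_j=\sigma_j\bar z_j$ and $(Sz)_j=\sigma_jz_j$, with $\sigma_j=0$ for $j>l$. This identifies $E$, and Theorems 1 and 2 apply. ∎

No procedure that fixes the zeros, and whose limit depends continuously on the starting point, can have an exceptional set of smaller dimension.

**Corollary 2.** *In the central case, let $H$ be finite dimensional and the zero set $M$ nonempty. Then $x_0\mapsto x_\infty$ is a continuous retraction of $H\setminus E$ onto $M$. If $K\subset H\setminus M$ and $H\setminus K$ retracts continuously onto $M$, then $K$ has Hausdorff dimension at least $\dim E$.*

*Proof.* The iteration map $x\mapsto x-A_{G(x)}x/(2\|Sx\|^2)$ is continuous on $H\setminus E$. The condition $t_k<\frac14$ is open, so (6) makes the convergence locally uniform. This proves the first assertion.

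Let $D=\{x\in E^\perp:\langle Sx,x\rangle\le1\}$, a solid ellipsoid. By (4), $\partial D\subset M$. For $e\in E$ consider the disc

$$\{x+(1-\langle Sx,x\rangle)e:\ x\in D\}.$$

Suppose it missed $K$. Apply the retraction, project onto $E^\perp$, and normalize radially, which is possible because $M\cap E=\emptyset$. This would retract $D$ onto $\partial D$, which is impossible. So each disc meets $K$ at an interior point.

The smooth map $x+y\mapsto y/(1-\langle Sx,x\rangle)$, defined for $x\in D\setminus\partial D$ and $y\in E$, therefore carries a subset of $K$ onto $E$. Smooth maps do not increase Hausdorff dimension. ∎

*Remark 1.* The degree in Corollary 1 cannot be raised. Newton's method for $z^3-2z+2$ has the well-known attracting cycle $\{0,1\}$.

## IV. The Number of Steps

Neither the residual nor the norm of the iterate need decrease under (1), and a step taken near the center can be arbitrarily long. A quotient of the two quantities in (9) and (10) nevertheless grows geometrically, and this gives a bound independent of the dimension.

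**Theorem 3.** *In the central case, suppose that $\kappa^{-1}I\le S\le I$ and $\delta=\operatorname{dist}(x_0,E)>0$. Then the first index $n^*$ with $t_{n^*}\le\frac14$ satisfies*

$$n^*\le200\,\kappa\log\frac{3\kappa(1+\|x_0\|^2)}\delta.\tag{14}$$

*Conversely, for each $\kappa\ge1$ the polynomial $\kappa^{-1}z_1^2+z_2^2-1$ has a bounded sequence of starting points along which $\delta\to0$ and $\liminf n^*/\log(1/\delta)\ge\kappa/3$.*

*Proof.* Put $Y=\|x\|^2/\kappa+16$ and $Z=W/Y$, so that $Z\le\kappa$. At a step before $n^*$ write

$$p=\langle S\xi,\xi\rangle,\qquad q=\langle S\eta,\eta\rangle,\qquad\nu=\kappa\|S\eta\|^2\ge q,$$

$$\tau=\frac t\kappa,\qquad\omega=\frac{4\nu}W\ge0,\qquad\rho=\frac{\frac32r+2\gamma}Y\ge-\frac18.$$

By (9) and (10), $W_+\ge W(1+\omega\tau)$ and $Y_+=Y(1-\rho\tau)$. We claim that

$$\omega+\rho\ge\tfrac1{24}.\tag{15}$$

There are three cases.

a) If $\nu\ge\frac14$, then (8) gives $W\le2\nu+2\le10\nu$, so $\omega\ge\frac25$.

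b) Suppose that $\nu<\frac14$, and that $r\ge2$ or $\gamma\ge\frac12$. By (12),

$$Y\le p+q+16=r+\gamma+2q+16\le r+\tfrac{35}2.$$

Either alternative then gives $\rho\ge\frac1{20}$.

c) Suppose that $\nu<\frac14$, $r<2$ and $\gamma<\frac12$. Then $p=r+q+\gamma<\frac{11}4$. By (11), $1+\gamma\le2(1-\gamma^2)\le8\nu p\le22\nu$. Hence $W\le24\nu$ and $\omega\ge\frac16$.

This proves (15). Since $\tau>1/(4\kappa)$,

$$\frac{Z_+}Z\ge1+\frac{(\omega+\rho)\tau}{1-\rho\tau}\ge1+\frac\tau{24+3\tau}\ge1+\frac1{96\kappa+3}\ge e^{1/(100\kappa)}.$$

Therefore $n^*\le100\kappa\log(\kappa/Z_0)$.

It remains to estimate $Z_0$. The operator $S+A_c$ vanishes on $E$ and equals $2S$ on $E^\perp$. By (2),

$$(\langle Sx_0,x_0\rangle+1)^2-\|G(x_0)\|^2\ge2\langle(S+A_c)x_0,x_0\rangle\ge4\delta^2/\kappa.$$

The left side is at most $2(1+\|x_0\|^2)W_0$. Hence $\kappa/Z_0\le8\kappa^2(1+\|x_0\|^2)^2/\delta^2$, and (14) follows.

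For the converse take $z=(x,iy)$ with $x,y$ real, so that $\delta=|x|$. Near $(x,y)=(0,\pm1/\sqrt3)$ the iteration is

$$x_+=(1+t/\kappa)x,\qquad y_+=(1-t)y,\qquad t=\frac{1+y^2-x^2/\kappa}{2(y^2+x^2/\kappa^2)}.$$

Up to the sign of $y$, this is the map $(x,y)\mapsto((1+t/\kappa)x,(t-1)y)$. It fixes $(0,1/\sqrt3)$, where $t=2$ and its derivative is $\operatorname{diag}(1+2/\kappa,-2)$. Its local inverse therefore contracts a small disc about this point, on which $1\le t\le3$.

Fix a point of the disc with abscissa $a\ne0$ and start from its $n$-th preimage. Then $n^*\ge n$ and $\delta\ge|a|e^{-3n/\kappa}$, while $\delta\to0$ as $n\to\infty$. ∎

## V. Products of Real Linear Factors

Now let $f$ be a product of nonconstant real affine functions on $\mathbb R^d$, and put $\phi=\log|f|$. Away from the zeros and critical points of $f$, the procedure iterates

$$T(z)=z-\frac{\nabla\phi(z)}{\|\nabla\phi(z)\|^2}.$$

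The equation $T(z)=z+h$ is equivalent to $\nabla\phi(z)=-h/\|h\|^2$. When it holds,

$$T'(z)=I+BK,\qquad B=\|h\|^2I-2hh^{\mathsf T},\qquad K=-\phi''(z).\tag{16}$$

Each factor of $f$ contributes a positive semidefinite term to $K$.

A cycle of period $k\ge2$ is *attracting* if the derivative of $T^k$ along it has spectral radius less than one. Such a cycle contains no zero of $f$, and it attracts an open set of starting points.

**Theorem 4.** *For $d\ge2$, no product of real affine functions has an attracting cycle of period two. For every $k\ge3$, there is a nonempty open set of sextuples of real affine functions on $\mathbb R^2$ whose product has an attracting cycle of period $k$.*

*Proof.* Let $z_0,z_1$ form a cycle, and scale so that $\|z_1-z_0\|=1$. Both points have the same matrix $B$ in (16), and $B$ is a reflection. Consider the quadratic forms

$$q_\mu(v,w)=\langle(B+K_0)v,v\rangle+\langle(B+K_1)w,w\rangle-2\mu\langle Bv,w\rangle.$$

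Since $q_1(v,w)\ge\langle B(v-w),v-w\rangle$, the form $q_1$ has at most one negative eigenvalue. For large $\mu$, the form $q_\mu$ has $d\ge2$ of them. So $q_\mu$ is degenerate for some $\mu\ge1$. A nonzero vector $(v,w)$ in its kernel satisfies $T'(z_0)v=\mu w$ and $T'(z_1)w=\mu v$. Thus $(T^2)'(z_0)$ has the eigenvalue $\mu^2\ge1$.

Now let $k\ge3$. We use two narrow horizontal strips and two transversal lines:

$$f(x,y)=(y^2-\varepsilon)\big((y-1)^2-\varepsilon\big)\big(x+\tfrac32(1-y)-a_1y\big)\big(x+9(1-y)-a_2y\big).\tag{17}$$

We seek a cycle

$$z_0=(p_0,\,1+\varepsilon w_0),\qquad z_j=(p_j,\,\varepsilon w_j)\quad(1\le j\le k-1).$$

Put $h_j=z_{j+1}-z_j$, with indices modulo $k$, and form $D_j=I+B_jK_j$ as in (16). We impose the $2k+2$ equations

$$\nabla\phi(z_j)+\frac{h_j}{\|h_j\|^2}=0\quad(0\le j<k),\qquad\varepsilon\det D_0=0,\qquad\varepsilon^k\operatorname{tr}(D_{k-1}\cdots D_0)=0\tag{18}$$

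on the $2k+2$ unknowns $p_j,w_j,a_1,a_2$. For $\varepsilon>0$ they say that the $z_j$ form a cycle and that $(T^k)'(z_0)$ is nilpotent.

We first extend (18) to $\varepsilon=0$. The function $\chi(y)=\log|y^2-\varepsilon|$ satisfies

$$\chi'(\varepsilon w)=\frac{-2w}{1-\varepsilon w^2},\qquad-\varepsilon\chi''(\varepsilon w)=\frac{2(1+\varepsilon w^2)}{(1-\varepsilon w^2)^2}.$$

Suppose the transversal lines avoid the points $z_j$, as they will at our solution. Then $\nabla\phi(z_j)$, $(K_j)_{11}$, $(K_j)_{12}$ and $\varepsilon(K_j)_{22}$ extend analytically to $\varepsilon=0$, where the last of them equals $2$. Moreover,

$$\det D_j=1+\operatorname{tr}(B_jK_j)-\|h_j\|^4\det K_j$$

is affine in $(K_j)_{22}$. Hence (18) extends analytically. At $\varepsilon=0$ the left sides of its last two equations are

$$2\big((B_0)_{22}-\|h_0\|^4(K_0)_{11}\big)\qquad\text{and}\qquad2^k\prod_j(B_j)_{22}.$$

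Introduce

$$s=p_{k-1}-p_0,\qquad L=p_1-p_0,\qquad e_i=\frac1{a_i-p_0},\qquad\psi(x)=(x+\tfrac32)(x+9).$$

At $\varepsilon=0$ we have $h_0=(L,-1)$ and $h_{k-1}=(-s,1)$, and the other steps are horizontal. The trace equation, the first components of the gradient equations, and the determinant equation become

$$(s^2-1)(L^2-1)\prod_{j=1}^{k-2}(p_j-p_{j+1})^2=0,\tag{19}$$

$$\frac{\psi'}\psi(p_{k-1})=\frac s{s^2+1},\tag{20}$$

$$\frac{\psi'}\psi(p_j)=\frac1{p_j-p_{j+1}}\qquad(j=k-2,\dots,1),\tag{21}$$

$$e_1+e_2=\frac L{L^2+1},\qquad e_1^2+e_2^2=\frac{L^2-1}{(L^2+1)^2}.\tag{22}$$

The second components of the gradient equations give each $2w_j$ as a function of $p_0,\dots,p_{k-1},a_1,a_2$.

Equations (19) and (20) hold for $s=1$ and $p_{k-1}=1$, so that $p_0=0$. Equation (21) says that Newton's map for $\psi$ sends $p_j$ to $p_{j+1}$. That map is an increasing bijection of $(-\frac32,\infty)$ that moves points to the left, and it sends $6$ to $1$. This determines $p_{k-2}=6$ and the remaining $p_j$, all distinct, with $L=p_1\ge6$. Then (22) has the distinct positive solutions

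$$e_{1,2}=\frac{L\pm\sqrt{L^2-2}}{2(L^2+1)}.$$

Take the unknowns in the order $s,\ p_{k-1},\dots,p_1,\ (e_1,e_2),\ (w_j)$. The Jacobian at this solution is block triangular, and its diagonal blocks are invertible:

- the differential of (19) is a nonzero multiple of $ds$;
- equation (20) contributes $(\psi'/\psi)'(1)<0$;
- equation (21) contributes $\psi''(p_j)/\psi(p_j)>0$;
- the pair (22) contributes the determinant $2(e_2-e_1)\ne0$;
- the last block is $-2I$.

The implicit function theorem now solves (18) for all small $\varepsilon>0$. The resulting $f$ has six real linear factors and an attracting cycle of period $k$. Such a cycle persists under small changes of the factors. ∎

*Remark 2.* For $k=3$ the parameters in (17) are $a_{1,2}=37(6\mp\sqrt{34})+O(\varepsilon)$, and the cycle lies within $O(\varepsilon)$ of

$$(0,1)\to(6,0)\to(1,0)\to(0,1).$$

By openness, the six lines may be taken in general position and with rational coefficients.

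One of the test polynomials in [9], namely $(x_1^2-4x_2^2)(3x_1-x_2)$, is also a product of real linear factors, but it is protected by homogeneity. For homogeneous $f$, Euler's identity gives $\|x_+\|^2=\|x\|^2-(2\deg f-1)\|h\|^2$, which excludes cycles. We do not know whether fewer than six lines can produce an attracting cycle.

## References

1. Altman, M.: Connection between gradient methods and Newton's method for functionals. Bull. Acad. Polon. Sci. **9**, 877–880 (1961)
2. Barna, B.: Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I–III. Publ. Math. Debrecen **3**, 109–118 (1953); **4**, 384–397 (1956); **8**, 193–207 (1961)
3. Cayley, A.: Application of the Newton–Fourier method to an imaginary root of an equation. Quart. J. Pure Appl. Math. **16**, 179–185 (1879)
4. Cosnard, M., Masse, C.: Convergence presque partout de la méthode de Newton. C. R. Acad. Sci. Paris **297**, 549–552 (1983)
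5. Fridman, V. M.: An iteration process with minimum errors for a nonlinear operator equation. Dokl. Akad. Nauk SSSR **139**, 1063–1066 (1961)
6. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math. **72**, 21–37 (1995)
7. Hubbard, J. H., Papadopol, P.: Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system. Mem. Amer. Math. Soc. **191**, no. 891 (2008)
8. Levin, Y., Ben-Israel, A.: Directional Newton methods in $n$ variables. Math. Comp. **71**, 251–262 (2002)
9. McCormick, S. F.: An iterative procedure for the solution of constrained nonlinear equations with application to optimization problems. Numer. Math. **23**, 371–385 (1975)
10. Ou, Y.-L., Wood, J. C.: On the classification of quadratic harmonic morphisms between Euclidean spaces. Algebras Groups Geom. **13**, 41–53 (1996)
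11. Polyak, B. T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
12. Polyak, B., Tremba, A.: New versions of Newton method: step-size choice, convergence domain and under-determined equations. Optim. Methods Softw. **35**, 1272–1303 (2020); arXiv:1703.07810
13. Schröder, E.: Ueber iterirte Functionen. Math. Ann. **3**, 296–322 (1871)
14. Wong, S.: Newton's method and symbolic dynamics. Proc. Amer. Math. Soc. **91**, 245–253 (1984)
15. Zeng, Z.: A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180 (2021)
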